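# Stochastic Gradient Descent Can Climb to a Maximum

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical convergence theorems for the algorithm

$$w_{t+1}=w_t-\epsilon_t\nabla_wJ(z,w_t)$$

do not exclude the maxima of the cost $C(w)=E(J(z,w))$. One expects the noise to exclude them, provided that it does not vanish there.

This is false. We construct a three times differentiable cost whose only critical point is its global maximum, and to which the algorithm converges with probability close to 1. The noise is additive and excites every direction. With learning rates $\epsilon_t=ct^{-\alpha}$, $1/2<\alpha\le1$, such examples exist if and only if

$$\alpha<3/4 .$$

They do not exist for isotropic Gaussian noise, which is the noise of simulated annealing.

## Résumé

Le bruit suffit-il à écarter le gradient stochastique des maxima du coût ? Nous construisons un coût trois fois dérivable dont l'unique point critique est le maximum global, et vers lequel l'algorithme converge avec une probabilité proche de 1, malgré un bruit additif non dégénéré. Pour des pas $ct^{-\alpha}$, $1/2<\alpha\le1$, de tels exemples existent si et seulement si $\alpha<3/4$. Un bruit gaussien isotrope les interdit.

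**Keywords:** Stochastic gradient, Traps, Brownian ratchet, Simulated annealing

**Topic:** Theory

## 1 Introduction

Theorem 2 of (Bottou, 1991) states that $\nabla C(w_t)$ tends to zero for costs with bounded second and third derivatives. Section 4.2 of that paper observes that the limit could be a maximum. It argues informally that this trap is escaped as soon as one example has a nonzero gradient there, and compares the algorithm with simulated annealing.

We ask whether this is true under the hypotheses of that theorem. *Can a maximum attract the algorithm although the noise does not vanish?*

It cannot if the Hessian has a negative eigenvalue and the noise excites the unstable directions (Pemantle, 1990; Brandière and Duflo, 1996; corrected and extended in Raimond and Tarrès, 2023). Nor can it if the cost decreases along every ray leaving the maximum (Tarrès, 2000; Raimond and Tarrès, 2023, theorem 2.2.1). A general maximum has neither property.

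The known failures have other causes. In (Lamberton, Pagès and Tarrès, 2004) and (Ziyin et al., 2022), the noise vanishes at the trap. In (Li and Hu, 2026), the cost is not differentiable. In (Pemantle, 1991) and (Karatapanis, 2018), the trap is an inflection point, which the algorithm reaches by going down. A strict maximum can only be reached by going up.

Section 2 sets the framework. Section 3 shows that any additive noise with a nondegenerate anisotropic covariance makes the algorithm climb to the top of a suitable cost. Section 4 gives two conditions that exclude maxima, with no assumption on their shape. Together these results answer the question.

## 2 Maxima and Noise

### 2.1 Framework

Let $w^*=0$ be a local maximum of a cost $C$ on $\mathbb R^d$, and let $g(w)=C(0)-C(w)$. Write the random gradient at step $t$ as $\nabla C(w_t)-\xi_t$. The algorithm, started at a time $t_0$, is

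$$w_{t+1}=w_t+\epsilon_t\big(\nabla g(w_t)+\xi_t\big).\tag{1}$$

Given the past, $\xi_t$ is centered and its law depends only on $w_t$. Its covariance is $\Sigma(w_t)$. The symbols $E_t$ and $P_t$ denote conditioning on the trajectory up to $w_t$.

The noise is *additive* if its law does not depend on $w_t$. This is the case for the loss $J(z,w)=C(w)-z\cdot w$ with centered examples $z$.

The letters $K$ and $c'$ denote positive constants that may change from line to line. We write $a\asymp b$ when $a/b$ lies between two such constants.

### 2.2 The critical exponent

For costs with $k$ derivatives, define

$$\alpha_k=\frac{k}{2k-2},\qquad\text{so that}\qquad\alpha_2=1,\quad\alpha_3=\frac34,\quad\alpha_4=\frac23 .$$

Here is an informal explanation, which the proofs do not use. An anisotropic noise gives different temperatures, all of order $\epsilon_t$, to different directions. On asymmetric ripples of height comparable to $\epsilon_t$, this difference produces a steady drift. The mechanism is Feynman's ratchet (Feynman, Leighton and Sands, 1963; Reimann, 2002; Ryabov et al., 2016).

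With $k$ bounded derivatives, the wavelength of such ripples can be as small as $\epsilon_t^{1/k}$. After time $t$, the noise alone moves the weights by about

$$r_t=\sqrt t\,\epsilon_t .$$

The drift wins if many ripples fit in this distance. For $\epsilon_t=ct^{-\alpha}$, this means $\alpha<\alpha_k$.

The same exponents occur in (Karatapanis, 2018) for inflection points. Those traps, however, operate above the threshold.

## 3 Examples

**Theorem 1** *Let $d\ge2$. Consider an additive noise with a finite fourth moment, whose covariance $\Sigma$ is positive definite and is not a multiple of the identity. Suppose that either*

*a) $k\ge2$ is an integer and $\epsilon_t=ct^{-\alpha}$ with $1/2<\alpha<\alpha_k$, or*

*b) $k=\infty$ and $\epsilon_t=c/(\sqrt t\log t)$.*

*Then there is a cost $C$ of class $\mathcal C^k$, bounded along with each derivative up to order $k$, with the following properties.*

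*i) $C(w)<C(0)$ for all $w\ne0$.*

*ii) For every $\delta>0$ there are a time $t_0$ and a ball around $0$ such that algorithm (1), started at time $t_0$ anywhere in this ball, converges to $0$ with probability at least $1-\delta$.*

*iii) If $d=4$ and $\Sigma$ has four distinct eigenvalues, $0$ is the only critical point of $C$.*

Both schedules satisfy $\sum\epsilon_t=\infty$ and $\sum\epsilon_t^2<\infty$. For $k\ge3$, all the hypotheses of theorem 2 of (Bottou, 1991) hold.

The noise may come from a finite training set, such as eight suitable points on the axes of $\mathbb R^4$. If it is Gaussian, every ball can be reached, so convergence to $0$ has positive probability from every starting point. By contrast, the total gradient algorithm with small steps decreases $C$, and cannot converge to $0$ from any other point.

The next four subsections prove the theorem.

### 3.1 Three waves

Let $Q(\kappa)=\kappa^T\Sigma\kappa$. For linearly independent vectors $\kappa_1,\kappa_2$, put $\kappa_3=-\kappa_1-\kappa_2$ and

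$$B(\kappa_1,\kappa_2)=\sum_{(\kappa,\kappa',\kappa'')}\frac{(\kappa\cdot\kappa')\,|\kappa''|^2}{Q(\kappa)\,Q(\kappa'')}\;\kappa ,\tag{2}$$

where the sum runs over the six orderings of $\kappa_1,\kappa_2,\kappa_3$. This function is homogeneous of degree one. It will be the drift created by three sine waves with these wave vectors.

Suppose that $\kappa_1,\kappa_2$ are orthonormal, and write $Q_i=Q(\kappa_i)$. Two terms vanish, and the other four give

$$B=-\frac{\kappa_1+\kappa_2}{Q_1Q_2}-\frac{\kappa_3}{Q_3Q_2}-\frac{\kappa_3}{Q_3Q_1}
=-\frac{2\,\kappa_1^T\Sigma\kappa_2}{Q_1Q_2Q_3}\,(\kappa_1+\kappa_2).\tag{3}$$

In case *iii)*, we also fix an antisymmetric orthogonal matrix $A$ and use the spiral vector field $e(x)=x+Ax$.

**Lemma 1** *Near every $x_0\ne0$ there are smooth functions $\varphi_1,\varphi_2$, with independent gradients, such that $B(\nabla\varphi_1,\nabla\varphi_2)\cdot x<0$. In case iii) we can also require $e\cdot\nabla\varphi_1=e\cdot\nabla\varphi_2=0$.*

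*Proof.* Let $V=e(x_0)^\perp$ in case *iii)*, and $V=\mathbb R^d$ otherwise. The vector $x_0$ is not orthogonal to $V$.

The form $Q$ is not a multiple of $|\cdot|^2$ on $V$. In case *iii)*, the contrary would give $\Sigma-\lambda I$ rank at most two for some $\lambda$, and $\lambda$ would be a multiple eigenvalue.

Hence $V$ contains an orthonormal pair with $\kappa_1^T\Sigma\kappa_2\ne0$. After a small rotation of $V$ we also have $(\kappa_1+\kappa_2)\cdot x_0\ne0$. By (3), changing both signs if necessary, $B\cdot x_0<0$.

Choose $\varphi_i$ with $\nabla\varphi_i(x_0)=\kappa_i$. In case *iii)*, the flow box theorem lets us choose local first integrals of $e$. The inequality persists near $x_0$. ∎

### 3.2 The cost

By compactness, there are smooth functions $\chi_1,\dots,\chi_\ell\ge0$ with $\max_j\chi_j\ge1$ on $\{1\le|x|\le2\}$, each compactly supported in $\{1/2<|x|<4\}$ and in one neighborhood from lemma 1. Call the corresponding functions $\varphi_{j1},\varphi_{j2}$, and put $\varphi_{j3}=-\varphi_{j1}-\varphi_{j2}$. Define

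$$W(w)=\sum_{n\ge1}\sum_{j=1}^{\ell}\chi_j(2^nw)\sum_{i=1}^3\sin\big(\lambda_{nj}\,\varphi_{ji}(2^nw)\big),\qquad
\lambda_{nj}=2^{\nu n}\Lambda^{\,j+\ell\,(n\bmod3)},$$

$$-C(w)=g(w)=a(|w|)\,\big(1+c_0W(w)\big).\tag{4}$$

At most three values of $n$ contribute at any point, so $W$ is bounded. The constant $\Lambda$ will be large. The constant $c_0>0$ is small, with $|c_0W|\le1/2$. The profile $a$ and the exponent $\nu$ are as follows.

- In case *a)*, let $\beta=\alpha-1/2$. The hypothesis $\alpha<\alpha_k$ means $\alpha/\beta>k$. Choose $\nu>0$ with $k(1+\nu)<\alpha/\beta$. Put $p=\alpha/\beta+\nu/6$ and $a(r)=r^p/(1+r^p)$.
- In case *b)*, put $\nu=26$ and $a(r)=\exp(-1/r^2)$.

Assertion *i)* is immediate.

The derivatives of order $j$ of $W$ are $O(|w|^{-j(1+\nu)})$, and $W$ vanishes for $|w|\ge2$. Therefore the derivatives of $g$ up to order $k$ are bounded and tend to zero at the origin. This gives the announced regularity.

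In case *iii)*, the field $e$ is linear, so it annihilates every phase $\varphi_{ji}(2^nw)$. Only the cutoffs contribute to $e\cdot\nabla W$, which is thus bounded. With $r=|w|$,

$$e\cdot\nabla g=r\,a'(r)(1+c_0W)+c_0\,a(r)\;e\cdot\nabla W .$$

We have $a'>0$, and $ra'/a$ is bounded below on $(0,2]$. For small $c_0$ this expression is positive at every $w\ne0$, which proves *iii)*.

### 3.3 The drift

We follow the algorithm during the period $2^m\le t<2^{m+1}$, for large $m$. Constants do not depend on $m$.

**Scales.** Define radii by $R_m=2^{-m\beta}$ in case *a)*, and by $a(R_m)=2^{-m/2}m^{-3}$ in case *b)*. Put

$$L=R_m-R_{m+1},\quad N=N_m=\frac{L}{R_m^{1+\nu}},\quad h_t=\frac{\epsilon_t}{L},\quad\mu_t=\frac{a(R_m)}{\epsilon_t},\quad S_m=\sum_{2^m\le t<2^{m+1}}h_t^2 .$$

Their orders of magnitude are:

| | $L$ | $N$ | $\mu_t$ | $h_t$ | $S_m$ |
|---|---|---|---|---|---|
| *a)* | $R_m$ | $R_m^{-\nu}$ | $R_m^{\nu/6}$ | $R_m^{\alpha/\beta-1}$ | $1$ |
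| *b)* | $R_m^3\asymp m^{-3/2}$ | $m^{12}$ | $m^{-2}$ | $2^{-m/2}m^{1/2}$ | $m$ |

In both cases $L<0.3\,R_m$, the sequence $\mu_t$ increases during the period, and

$$\mu_t\asymp N^{-1/6},\qquad h_tN^2\to0,\qquad S_m\ge c',\qquad\sum_mS_mN_m^{-1/4}<\infty.\tag{5}$$

Let $x=w/L$ and $U(x)=g(Lx)/a(R_m)$. The algorithm becomes

$$x_{t+1}=x_t+h_t^2\mu_t\nabla U(x_t)+h_t\xi_t .\tag{6}$$

We work in the shell $|s|\le3$, where $s(x)=|x|-R_m/L$. The spheres $|w|=R_m$ and $|w|=R_{m+1}$ correspond to $s=0$ and $s=-1$. On this shell, $U_0(x)=a(L|x|)/a(R_m)$ satisfies $U_0\asymp1$ and has bounded derivatives of each order.

A bounded number of terms $\pi=(n,j)$ of $W$ meet the shell, and they have $2^n\asymp1/R_m$. Hence

$$U=U_0+\sum_\pi b_\pi\sum_{i=1}^3\sin(N\theta_{\pi i}),\qquad\theta_{\pi1}+\theta_{\pi2}+\theta_{\pi3}=0,$$

where

$$b_\pi=c_0U_0\,\chi_j(2^nLx),\qquad\nabla\theta_{\pi i}=\omega_\pi\,(\nabla\varphi_{ji})(2^nLx),\qquad\omega_\pi=\lambda_{nj}2^nL/N\asymp1 .$$

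The functions $b_\pi$ and $\nabla\theta_{\pi i}$ are bounded on the support of $b_\pi$, together with their derivatives of each order.

**Resonances.** Consider a sum $\vartheta$ of at most three signed phases $\pm\theta_{\pi i}$. Call it *resonant* if it is of the form $\theta-\theta$ or $\pm(\theta_{\pi1}+\theta_{\pi2}+\theta_{\pi3})$.

For large $\Lambda$, every other sum satisfies $|\nabla\vartheta|\ge c'$ on the intersection of the supports involved. Indeed, the phases with the same index $\pi$ either cancel identically, or form a nonzero combination of $\theta_{\pi1}$ and $\theta_{\pi2}$. The gradient of this combination has norm comparable to $\omega_\pi$, with constants independent of $\Lambda$. Two distinct overlapping terms have $|n-n'|\le2$, so they carry different powers of $\Lambda$, and their $\omega_\pi$ differ by a factor at least $4^{-1-\nu}\Lambda$. The largest combination that does not cancel therefore dominates the others. We fix such a $\Lambda$.

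**Correctors.** We now use the corrector method of homogenization theory (Bensoussan, Lions and Papanicolaou, 1978). Let $f_0$ be a fixed smooth function of $s$, equal to $s$ for $|s|\le5/2$ and supported in $|s|<3$.

**Lemma 2** *There are real functions $f_1,f_2,f_3$, whose derivatives of order $j=0,\dots,3$ are $O(N^{j-1})$, such that $F_t=f_0+\mu_tf_1+\mu_t^2f_2+\mu_t^3f_3$ satisfies*

$$E_t\big(F_t(x_{t+1})\big)-F_t(x_t)\le-c'\sqrt N\,h_t^2\qquad\text{whenever }-2\le s(x_t)\le1 .$$

*Proof.* Let $\mathcal Lf=\frac12\operatorname{tr}(\Sigma\nabla^2f)$. Let $\vartheta$ be nonresonant, and let $b$ have bounded derivatives and be supported in the intersection above. Then

$$\mathcal L\Big(\frac{2b\,e^{iN\vartheta}}{N\,Q(\nabla\vartheta)}\Big)=-N\,b\,e^{iN\vartheta}+O(1).\tag{7}$$

Write $U-U_0=\sum_\theta u_\theta e^{iN\theta}$, the sum being over signed phases. The coefficient is $-ib_\pi/2$ for a phase of $\pi$, and $ib_\pi/2$ for its opposite. For signed phases $\theta,\theta',\theta''$, denote the gradients by $\kappa,\kappa',\kappa''$ and the coefficients by $u,u',u''$.

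First,

$$\nabla U\cdot\nabla f_0=N\sum_\theta i(\kappa\cdot\nabla f_0)\,u\,e^{iN\theta}+O(1).$$

By (7), this is cancelled up to $O(1)$ by $\mathcal Lf_1$, where

$$f_1=\frac1N\sum_\theta\frac{2i(\kappa\cdot\nabla f_0)}{Q(\kappa)}\,u\,e^{iN\theta}.$$

Next,

$$\nabla U\cdot\nabla f_1=N\sum_{\theta,\theta'}\frac{-2i(\kappa\cdot\kappa')(\kappa\cdot\nabla f_0)}{Q(\kappa)}\,uu'\,e^{iN(\theta+\theta')}+O(1).$$

The resonant terms $(\theta,-\theta)$ and $(-\theta,\theta)$ cancel each other. The others are cancelled by $\mathcal Lf_2$, where

$$f_2=\frac1N\sum_{\theta'\ne-\theta}\frac{-4i(\kappa\cdot\kappa')(\kappa\cdot\nabla f_0)}{Q(\kappa)\,Q(\kappa+\kappa')}\,uu'\,e^{iN(\theta+\theta')}.$$

Finally, $\nabla U\cdot\nabla f_2$ is a similar sum over triples, up to $O(1)$. Define $f_3$ by (7) so that $\mathcal Lf_3$ cancels its nonresonant terms. In a resonant triple we have $\kappa+\kappa'=-\kappa''$, and the term is

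$$N\,\frac{-4i(\kappa\cdot\kappa')\,|\kappa''|^2\,(\kappa\cdot\nabla f_0)}{Q(\kappa)\,Q(\kappa'')}\,uu'u''.$$

For the three phases of $\pi$, $uu'u''=ib_\pi^3/8$. For their opposites, both this product and $\kappa$ change sign. The resonant terms therefore add up to $ND$, with

$$D=\sum_\pi b_\pi^3\;B(\nabla\theta_{\pi1},\nabla\theta_{\pi2})\cdot\nabla f_0 .$$

For $-2\le s\le1$ we have $\nabla f_0=x/|x|$. By lemma 1 no term of $D$ is positive, and one of the cutoffs is at least 1. Thus $D\le-c'$.

The functions $f_j$ are real, because changing all the signs conjugates each term. They are supported in the shell and obey the stated bounds. By (5),

$$(\mathcal L+\mu_t\nabla U\cdot\nabla)F_t=\mu_t^3ND+O(1+\mu_t^4N)\le-c'\sqrt N .$$

By Taylor's formula, the mean increment of $F_t$ under (6) is $h_t^2$ times the left side, plus $O(h_t^4N^3+h_t^3N^2)$. This error is $o(h_t^2)$. ∎

### 3.4 The climb

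**Lemma 3** *Let $m$ be large and $|w_{2^m}|\le R_m$. With conditional probability at least $1-KS_mN_m^{-1/4}$, we have $|w_t|\le2R_m$ throughout the period, and $|w_{2^{m+1}}|\le R_{m+1}$.*

*Proof.* Write $s_t=s(x_t)$, and call $t$ *active* if $-2\le s_t\le1$. Let $M$ be the martingale whose increment is $F_t(x_{t+1})-E_t(F_t(x_{t+1}))$ at active times and zero otherwise. Since $\nabla F_t$ and $\nabla g$ are bounded, the increments of $M$ and of $x_t$ have fourth moments $O(h_t^4)$.

Let $\eta=N^{-1/4}$. Cut the period into $O(S_m/\eta)$ intervals, on each of which $\sum h_t^2$ lies in $[\eta/2,\eta]$; the last one may be shorter. By Burkholder's inequality, the oscillation of $M$ on one interval exceeds $1/10$ with probability $O(\eta^2)$. Some step of $x_t$ exceeds $1/10$ with probability $O(\sum h_t^4)=O(S_m\eta)$. We discard all these events, whose total probability is $O(S_m\eta)$.

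Suppose that all times in $[t_1,t_2)$ are active, and let $S$ be the sum of $h_t^2$ over them. They meet at most $2+2S/\eta$ intervals. Moreover $F_t-f_0=O(1/N)$, and $\sum_t\sup|F_{t+1}-F_t|=O(1/N)$ because $\mu_t$ is monotone. Lemma 2 gives

$$s_{t_2}-s_{t_1}\le O(1/N)-c'\sqrt N\,S+\frac{2+2S/\eta}{10}\le\frac14-\frac{c'}2\sqrt N\,S.\tag{8}$$

A run of active times that begins with the period starts at $s\le0$. A run entered from below starts at $s\le-1.9$. By (8) and induction on the runs, $s_t\le1/4$ throughout, and there are no other runs.

No run covers the whole period, since (8) with $S=S_m$ would force a final value below $-2.1$. The last time of the period therefore has $s_t<-2$, or belongs to a run entered from below. In both cases $s_{2^{m+1}}\le-1$. ∎

The failure probabilities are summable by (5). Starting at $t_0=2^m$ in the ball of radius $R_m$, with $m$ large, proves assertion *ii)* and completes the proof of theorem 1. ∎

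## 4 Avoidance

In this section the maximum need not be strict or isolated. Each theorem concerns one given maximum. Since strict local maxima are countable, those that meet the hypotheses are almost surely all avoided.

Both proofs begin with the same reduction. Multiply $g$ by a smooth nonnegative cutoff with small support, equal to 1 on a ball around $0$. A trajectory that converges to $0$ stays in this ball after some time. It is therefore enough to treat the modified algorithm, from an arbitrary starting time and point. We may thus assume that **$g\ge0$ everywhere, and that $g$ has compact support**. Let $\Gamma$ be the event $\{w_t\to0\}$.

### 4.1 Fast schedules

**Theorem 2** *Let $k\in\{2,3,4\}$, and let $w^*$ be a local maximum of $C$. Assume that*

*i) near $w^*$, the cost has bounded derivatives up to order $k$ and the noise has a bounded fourth moment,*

*ii) $\Sigma(w)$ is continuous at $w^*$, and $\Sigma(w^*)\ne0$,*

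*iii) $\epsilon_t=ct^{-\alpha}$ with $\alpha_k\le\alpha\le1$.*

*Then $P(w_t\to w^*)=0$.*

For a finite training set and continuously differentiable losses, assertion *ii)* says exactly that one example has a nonzero gradient at $w^*$. This is the condition proposed in (Bottou, 1991). Assertion *iii)* includes the critical exponent, and enters the proof through

$$\sum_{s\ge t}\epsilon_s^2\asymp r_t^2\le K\epsilon_t^{2/k}.\tag{9}$$

We set the noise to zero outside the ball, so that its fourth moment is bounded everywhere. We use two classical inequalities for nonnegative functions:

$$|\nabla g|^2\le Kg,\qquad\nabla^2g\ge-Kg^{1-2/k}I.\tag{10}$$

For the first, write $0\le g(w-\rho\nabla g)\le g-\rho|\nabla g|^2+K\rho^2|\nabla g|^2$ with $\rho$ small. For the second, take a unit vector $v$, write

$$0\le g(w+\rho v)+g(w-\rho v)\le2g+\rho^2\,v^T\nabla^2g\,v+K\rho^k,$$

and let $\rho$ decrease to $g(w)^{1/k}$.

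#### 4.1.1 Where a converging trajectory must lie

**Lemma 4** *There is a constant $K_1$ such that, almost surely on $\Gamma$, for all large $t$,*

$$w_t\in\mathcal D_t=\{w:\ |w|\le K_1r_t,\ \ g(w)\le K_1\epsilon_t\}.$$

*Proof.* For $0<\eta\le1$ put $q=g+\eta$, and let $\gamma\in\{1,2\}$. We claim that, for every $w$ and every increment $\Delta$,

$$\frac{q(w+\Delta)^{-\gamma}}{q(w)^{-\gamma}}\le1-\gamma\frac{\nabla g\cdot\Delta}q+K\Big(\frac{|\nabla g|^2|\Delta|^2}{q^2}+\frac{|\Delta|^2}{\eta^{2/k}}+\frac{|\Delta|^4}{\eta^2}\Big),\tag{11}$$

where the right side is evaluated at $w$ and $K$ does not depend on $\eta$.

By (10), $\sqrt q$ is uniformly Lipschitz. If $|\Delta|\le c'\sqrt{q(w)}$ with $c'$ small, then $q\asymp q(w)$ on the segment from $w$ to $w+\Delta$. On this segment, by (10), the Hessian of $q^{-\gamma}$ is at most

$$Kq(w)^{-\gamma}\Big(\frac{|\nabla g(w)|^2+|\Delta|^2}{q(w)^2}+\eta^{-2/k}\Big)I,$$

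and (11) follows. If $|\Delta|>c'\sqrt{q(w)}$, the left side is at most $(q/\eta)^2\le K|\Delta|^4/\eta^2$. The linear term is at most $K|\Delta|/\sqrt\eta\le K|\Delta|^4/\eta^2$ in absolute value. This proves the claim.

Fix a large time $T$ and take $\eta=K_0\epsilon_T$, where $K_0$ is a large constant. Write $q_t=q(w_t)$. For $t\ge T$, the expectation of (11) gives

$$E_t(q_{t+1}^{-\gamma})\le(1+\rho_t)\,q_t^{-\gamma}-\tfrac12\epsilon_t|\nabla g(w_t)|^2q_t^{-\gamma-1},\qquad\rho_t=K\epsilon_t^2\eta^{-2/k}.\tag{12}$$

By (9), $\sum_{t\ge T}\rho_t\le K$.

Take $\gamma=2$. On $\Gamma$ we have $q_t\to\eta$, so Fatou's lemma yields

$$P_T(\Gamma)\le\frac{K\epsilon_T^2}{(g(w_T)+\epsilon_T)^2}.\tag{13}$$

Take $\gamma=1$ and sum (12), using $q_t\ge\eta$:

$$E_T\sum_{t\ge T}\epsilon_t|\nabla g(w_t)|^2q_t^{-2}\le K/\epsilon_T .$$

For $T\le t<2T$, inequality (13) at time $t$ gives $P_t(\Gamma)\le K\epsilon_T^2q_t^{-2}$. Consequently

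$$E_T\Big(1_\Gamma\sum_{T\le t<2T}|\nabla g(w_t)|^2\Big)\le K .$$

By the Cauchy–Schwarz inequality, $E_T\big(1_\Gamma\sum_{T\le t<2T}\epsilon_t|\nabla g(w_t)|\big)\le Kr_T$. We add these bounds for $T,2T,4T,\dots$, which form a geometric series. On $\Gamma$, the remaining steps of (1) sum to $-w_T$. Hence

$$|w_T|\,P_T(\Gamma)\le E_T\Big(1_\Gamma\sum_{t\ge T}\epsilon_t|\nabla g(w_t)|\Big)+E_T\Big|\sum_{t\ge T}\epsilon_t\xi_t\Big|\le Kr_T.\tag{14}$$

By Lévy's zero–one law, $P_T(\Gamma)\to1$ almost surely on $\Gamma$. Inequalities (13) and (14) prove the lemma. ∎

#### 4.1.2 The trajectory cannot stay there

Let $v$ be a unit eigenvector of $\Sigma(0)$ with eigenvalue $\sigma^2>0$. For a small constant $b>0$, define

$$Y_t(w)=\frac{(v\cdot w)^2}{2r_t^2}+b\,\frac{g(w)}{\epsilon_t}.$$

We have $Y_{t+1}\ge Y_t\ge0$, and $Y_t$ is bounded on $\mathcal D_t$ by a constant $\bar Y$.

Suppose that $w_t\in\mathcal D_t$. Put

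$$h=t^{-1/2},\quad x=\frac{w_t}{r_t},\quad G=\nabla g(w_t),\quad\zeta=r_t\nabla Y_t(w_t)=(v\cdot x)v+\frac{bG}h .$$

By (10), $G$ and $h\zeta$ tend to zero. These limits, and all the $o(\cdot)$ below, are uniform on $\mathcal D_t$.

The event $\epsilon_t|\xi_t|^2\le1$ fails with probability $O(\epsilon_t^2)=o(h^2)$. When it holds, $g\le K\epsilon_t$ on the segment $[w_t,w_{t+1}]$. By (9) and (10), we then have $r_t^2\,\nabla^2g/\epsilon_t\ge-2K_2I$ on this segment, for a constant $K_2$. Taylor's formula gives $Y_{t+1}(w_{t+1})\ge Y_t(w_t)+y_1+y_2$, where

$$y_1=h\,\zeta\cdot\xi_t,\qquad y_2=h\,\zeta\cdot G+h^2\Big(\tfrac12\big(v\cdot(G+\xi_t)\big)^2-bK_2|G+\xi_t|^2\Big).$$

Note that $h\,\zeta\cdot G=h^2\big(|\zeta|^2-(v\cdot x)(v\cdot\zeta)\big)/b$. For $b$ small and $t$ large, we obtain

$$E_ty_1=0,\qquad E_ty_1^2\ge h^2\big(\sigma^2(v\cdot\zeta)^2-o(1)|\zeta|^2\big),$$

$$E_ty_2\ge h^2\Big(\frac{|\zeta|^2-K_1|v\cdot\zeta|}b+\frac{\sigma^2}4\Big),$$

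$$E_t\big(|y_1|^3+|y_1y_2|+y_2^2\big)=o(h^2)(1+|\zeta|^2).$$

Choose a smooth compactly supported function $\psi$, with $0\le\psi(y)\le\min(e^y,2)$ and $\psi(y)=e^y$ near $0$. For all real $y,y'$,

$$\psi(y+y')\ge1+y+y'+\tfrac12y^2-K\big(|y|^3+|yy'|+y'^2\big).$$

For each fixed $\lambda>0$, it follows that

$$E_t\psi(\lambda y_1+\lambda y_2)-1\ge\lambda h^2\Big(\frac{|\zeta|^2}b-\frac{K_1|v\cdot\zeta|}b+\frac{\lambda\sigma^2}2(v\cdot\zeta)^2+\frac{\sigma^2}4-o(1)(1+|\zeta|^2)\Big).$$

Take $\lambda$ so large that the two terms in $v\cdot\zeta$ always sum to at least $-\sigma^2/16$. For large $t$, the right side is then at least $\lambda\sigma^2h^2/8$.

Let $V_t=\min\big(e^{\lambda Y_t(w_t)},\,2e^{\lambda\bar Y}\big)$. This process is bounded and is at least 1. When $w_t\in\mathcal D_t$ and $t$ is large,

$$E_tV_{t+1}\ge V_t\Big(E_t\psi(\lambda y_1+\lambda y_2)-2P_t(\epsilon_t|\xi_t|^2>1)\Big)\ge V_t+\frac{c'}t .$$

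For large $T$, let $\tau$ be the first time $t\ge T$ at which $w_t\notin\mathcal D_t$. Summing up to $\tau$ shows that $\sum_{t\ge T}P(\tau>t)/t<\infty$. Thus $\tau$ is almost surely finite. With lemma 4, this gives $P(\Gamma)=0$ and proves theorem 2. ∎

### 4.2 The annealing case

With an isotropic Gaussian noise, all directions share one temperature. The ratchet then fails for every decreasing square summable schedule.

**Theorem 3** *Let $w^*$ be a local maximum of $C$. Assume that*

*i) near $w^*$, the cost has bounded derivatives up to order three,*

*ii) the noise is additive, with law $\mathcal N(0,\sigma^2I)$ and $\sigma>0$,*

*iii) the sequence $\epsilon_t>0$ is nonincreasing, and $\sum\epsilon_t^2<\infty$.*

*Then $P(w_t\to w^*)=0$.*

The proof compares a trajectory with its time reversal, an idea taken from (Jarzynski, 1997) and (Crooks, 1998).

*Proof.* After one step the weights have a bounded density. We count time from that moment. Let $p_t(w,w')$ be the transition density, and put

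$$Z_n=\prod_{t<n}\frac{p_t(w_{t+1},w_t)}{p_t(w_t,w_{t+1})}.$$

Bounding the initial density, and integrating successively over $w_0,\dots,w_{n-1}$, we get

$$E\big(Z_n1_{|w_n|\le\rho}\big)\le K\rho^d.\tag{15}$$

Write $g_t=g(w_t)$, $G_t=\nabla g(w_t)$ and $\Delta_t=w_{t+1}-w_t$. Define the temperature $\tau_t=\sigma^2\epsilon_t/2$. The logarithm of one factor of $Z_n$ is

$$-\frac{\Delta_t\cdot(G_t+G_{t+1})}{2\tau_t}+\frac{|G_t|^2-|G_{t+1}|^2}{2\sigma^2}.$$

The second term telescopes. By the trapezoid rule, the first equals $(g_t-g_{t+1})/\tau_t+O(|\Delta_t|^3/\epsilon_t)$. The error has expectation $O(\epsilon_t^2)$, which is summable. Hence the quantity

$$X_n=\sum_{t<n}\frac{g_t-g_{t+1}}{\tau_t}$$

satisfies $\sup_nE|\log Z_n-X_n|<\infty$.

Suppose that $P(\Gamma)>0$. By Egorov's theorem, $w_n\to0$ uniformly on an event $\Gamma'$ of positive probability. By (15), $E(Z_n\mid\Gamma')\to0$. Jensen's inequality then shows that $\bar X_n=E(X_n\mid\Gamma')\to-\infty$.

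Let $n$ be the last time at which $\bar X$ reaches its maximum. Put $D_t=\bar X_n-\bar X_t$, so that $D_n=0$ and $D_t>0$ for $t>n$. The numbers $\bar g_t=E(g_t\mid\Gamma')$ are nonnegative, tend to zero, and satisfy $\bar g_{t+1}-\bar g_t=\tau_t(D_{t+1}-D_t)$. Summation by parts gives

$$\bar g_T-\bar g_n=\tau_{T-1}D_T+\sum_{n<t<T}(\tau_{t-1}-\tau_t)D_t .$$

The left side tends to $-\bar g_n\le0$. On the right, every term is nonnegative. One fixed term of the sum is positive, because $\tau_t$ decreases to zero. This is a contradiction. ∎

Theorems 1 and 2 with $k=3$, together with theorem 3, give a complete answer for Gaussian noise.

**Corollary** *Consider an additive Gaussian noise with positive definite covariance $\Sigma$, and rates $\epsilon_t=ct^{-\alpha}$ with $1/2<\alpha\le1$. Some cost meeting the hypotheses of theorem 2 of (Bottou, 1991) has a local maximum $w^*$ with $P(w_t\to w^*)>0$ if and only if $\alpha<3/4$ and $\Sigma$ is not a multiple of the identity.*

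## 5 Conclusion

For costs with three bounded derivatives, one example with a nonzero gradient is enough to exclude a maximum when $\alpha\ge3/4$. When $\alpha<3/4$, even a noise that excites every direction is not enough: its anisotropy can carry the weights to the worst point of the cost. The comparison with simulated annealing predicts the right behavior at maxima for isotropic Gaussian noise, and can fail for every other nondegenerate covariance.

The exact thresholds for two, three and four derivatives are $1$, $3/4$ and $2/3$. For $k\ge5$, our results leave the range $\alpha_k\le\alpha<2/3$ undecided. Our examples are built for a given noise and schedule, and are not analytic. Case *b)* of theorem 1 shows, however, that infinite differentiability and the usual conditions on the learning rates do not rule them out.
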